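# Gaussian Transport Limits of Fréchet Sample Means and Variances in Bounded Separable Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fréchet sample means and variances obey a strong law in every bounded separable metric space. We prove a joint distributional limit theorem under the same hypotheses, with no uniqueness, entropy or Donsker condition. Represent the sample mean by its centred loss function in $L^2(\mu)$, and let $\nu_n$ be the law of this function. Then the sample mean is asymptotically the image of the empirical process under the optimal transport map from Gaussian white noise to $\nu_n$. The sample variance, centred at its expectation and multiplied by $\sqrt n$, is asymptotically the potential of that map. In particular, the limit law of the mean determines the limit law of the variance. The error is controlled by the rate in the uniform law of large numbers alone. For the cut distance and the normalized Hamming distance, it is therefore uniform over all graph-valued random variables on any number of vertices. Conversely, every compactly supported finite-dimensional law occurs, up to scale, as the limit of $\nu_n$ in some compact space. A conditional version holds for the restricted Fréchet variance when the restricted population mean set has probability zero.

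## 1. Introduction

A sample in a metric space has two basic summaries. Its Fréchet mean minimizes the average $r$th power of the distance to the observations, and its Fréchet variance is the value of that minimum (Fréchet, 1948). Neither requires addition, so both are available for samples of graphs.

The first-order theory of these summaries needs very little. Following Ziezold (1977) and Sverdrup-Thygeson (1981), Ginestet (2012) showed that in any bounded separable space the sample variance converges, and every cluster point of the sample means is a population mean. His proof rests on a Glivenko–Cantelli property of the distance functions, and he proposed convergence in law as a next step. The strong law has since been extended by Schötz (2022), Evans and Jaffe (2024) and Jaffe (2024). The aim of this paper is to obtain the second-order theory from that same Glivenko–Cantelli property.

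Existing distributional results ask for more. Dubey and Müller (2019) proved asymptotic normality of the sample variance for a unique, well-separated mean under an entropy condition. When the empirical process converges weakly, uniqueness can be dropped, and the limit is the minimum of a Gaussian process over the mean set (Shapiro, 1991). The confidence sets of Miyazaki (2026) also allow several means, under Donsker conditions. The Gaussian approximations of Chernozhukov, Chetverikov and Kato (2014) and Giessing (2023) avoid weak convergence, but need quantitative control of the process at the scale $n^{-1/2}$.

The closest results without such control concern empirical transport costs. Del Barrio and Loubes (2019) centre at the expectation and use the Efron–Stein inequality to obtain a normal limit when the optimizer is unique. We borrow both devices. For the 1-Wasserstein distance on the line, an integral formula also gives non-normal limits outside the Donsker case (del Barrio, Giné and Matrán, 1999; del Barrio et al., 2025, Theorem 2.1).

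The obstacle in general is overfitting. It may lower the empirical criterion by much more than $n^{-1/2}$, and by different amounts near different population means. These unknown amounts help decide which mean is selected. We show that they need not be computed, because the law of the sample mean records all that matters about them. Given that law, optimal transport reconstructs the joint behaviour of the mean, the centred variance and the empirical process (Theorem 1). A key ingredient is the dimension-free stability of transport potentials due to Letrouit and Manole (2026) and Ruan (2026).

Three consequences follow, with means always represented by their centred loss functions. The sample mean converges in law if and only if the centred sample variance converges jointly with the empirical process. Two penalized sample means with the same limit law are asymptotically equal on the same sample. The sample variance is asymptotically normal if and only if the sample mean is asymptotically deterministic. Theorem 2 shows that all finite-dimensional transport potentials with bounded gradient occur up to scale, and that the centring cannot in general be moved to the population variance.

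Section 2 illustrates the idea on a pair of graphs. Section 3 introduces Fréchet moments and Gaussian potentials. The main theorem is proved in Section 4, and its consequences and converse are in Section 5. Section 6 treats restricted means.

## 2. Motivating Example: Two Graphs

Let $S_1$ and $S_2$ be graphs at Hamming distance two, as in Ginestet (2012, Section 2). Give each probability $1/2$, and take $r=1$. Put $h(S_1)=1$ and $h(S_2)=-1$. On the data, the distances to $S_1$ and $S_2$ are $1-h$ and $1+h$. The statistic $Z_n=n^{-1/2}\sum_i h(X_i)$ is asymptotically standard normal.

Suppose that we minimize over these two graphs, and that $S_1$ carries an unknown handicap $2b/\sqrt n$. The minimum $\hat\sigma_n$ satisfies
$$\sqrt n(\hat\sigma_n-1)=\min(2b-Z_n,\ Z_n).$$
The graph $S_1$ is selected with limiting probability $q=1-\Phi(b)$, where $\Phi$ is the normal distribution function. Thus $q$ determines $b$. We can even describe the limit without mentioning $b$. Up to a constant, $x\mapsto\min(2b-x,x)$ is the only concave function whose derivative, at a standard normal point, equals $-1$ with probability $q$ and $1$ otherwise.

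In a general space, overfitting supplies the handicaps. There may be infinitely many of them, and they may diverge after rescaling. The description by a concave function with a prescribed gradient law nevertheless survives.

## 3. Fréchet Moments and Gaussian Potentials

### 3.1. Empirical and theoretical Fréchet moments

Let $(\mathcal X,d)$ be a separable metric or pseudo-metric space, scaled so that $d\le1$, and let $r\ge1$. Let $X_1,\dots,X_n$ be independent with Borel law $\mu$ and empirical measure $\mu_n$. Write $\mu f=\int f\,d\mu$ and $\mathbb G_n=\sqrt n(\mu_n-\mu)$. The *point functions* and the Fréchet functions are
$$f_z=d(z,\cdot)^r,\qquad F(z)=\mu f_z,\qquad F_n(z)=\mu_nf_z .$$

A *penalty* is a deterministic function $\pi:\mathcal X\to[0,\infty]$ that is not identically infinite. It may depend on $n$. The sample variance and its fluctuation are
$$\hat\sigma_n=\inf_z\{F_n(z)+\pi(z)\},\qquad V_n=\sqrt n\,(\hat\sigma_n-\mathbb E\hat\sigma_n).$$
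The ordinary Fréchet variance is the case $\pi=0$, and its population value is $\sigma=\inf F$. A *sample mean* is any measurable function $\hat\theta_n$ of the sample that attains the infimum to within $1/n$. By separability the infimum can be taken over a countable set, so a sample mean always exists. The bounded differences inequality gives
$$\mathbb P(|V_n|>t)\le2e^{-2t^2}.\tag{1}$$

Let $H$ be the separable Hilbert space of centred functions in $L^2(\mu)$, with norm $\|\cdot\|$. Define
$$e_z=f_z-F(z)\in H,\qquad Y_n=e_{\hat\theta_n},\qquad \nu_n=\operatorname{Law}(Y_n).$$
The map $z\mapsto e_z$ is continuous and takes values in the unit ball. If $d$ is a metric and $\mu$ has full support, it is injective: when $f_z-f_{z'}$ is constant, evaluation at $z$ and $z'$ gives $d(z,z')=0$. If $\mathcal X$ is also compact, convergence statements about $Y_n$ are therefore equivalent to the corresponding statements about $\hat\theta_n$.

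We write $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$ for random scalars and vectors, and $W_p$ for the Wasserstein distances. The letter $C$ denotes absolute constants.

### 3.2. The uniform law of large numbers

The only feature of the space that enters our bounds is the sequence
$$a_m=\mathbb E\sup_z|F_m(z)-F(z)|.$$
Suppose that $\mathcal X$ is divided into $k$ Borel sets of diameter at most $\delta$ and a remainder of mass at most $\delta'$. Comparing $f_z$ with its cell averages gives
$$a_m\le r\delta+\delta'+\sqrt{(k+1)/m}.\tag{2}$$
Hence $a_m\to0$ for every $\mu$. This is the consequence of Rao's (1962) theorem on which Ginestet's proof is based. In the following examples, with $r$ fixed, the convergence is uniform.

**Example 1.** If $\mathcal X$ is totally bounded, (2) is uniform over all $\mu$. This covers the space of all finite graphs under the cut distance (Lovász and Szegedy, 2007).

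**Example 2.** Consider labelled graphs on $N$ vertices, with the Hamming distance divided by $\binom N2$. Symmetrization and contraction reduce the bound to $r=1$, where the supremum splits over the edges. Thus $a_m\le Cr/\sqrt m$ for all $N$ and all $\mu$.

### 3.3. Gaussian potentials

Let $G$ be an isonormal process, or white noise, on $H$. This is a centred Gaussian family with $\mathbb EG(h)G(h')=\langle h,h'\rangle$. For a finite-dimensional subspace $E$ with orthonormal basis $(h_i)$, the vector $G_E=\sum_iG(h_i)h_i$ has the standard Gaussian law $\gamma$ on $E$.

Let $\nu$ be a law on the unit ball of $E$. By the theorem of Brenier (1991) and McCann (1995), there is a unique concave function $\psi_\nu$ on $E$ such that $\nabla\psi_\nu(G_E)$ has law $\nu$ and $\mathbb E\psi_\nu(G_E)=0$. It is 1-Lipschitz. Set
$$\Psi_\nu=\psi_\nu(G_E),\qquad\nabla\Psi_\nu=\nabla\psi_\nu(G_E).$$
By uniqueness, these variables do not change when $E$ is enlarged.

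To pass to infinite dimensions we use the following known inequality. A proof is included for completeness. Its entropy step is a form of convexity along generalized geodesics (Ambrosio, Gigli and Savaré, 2008, Chapter 9).

**Lemma 1** (Letrouit and Manole, 2026; Ruan, 2026). *For laws $\nu,\nu'$ on the unit ball of $E$,*
$$\|\Psi_\nu-\Psi_{\nu'}\|_2\le W_2(\nu,\nu').\tag{3}$$

*Proof.* Normalized potentials are unique and uniformly Lipschitz, and gradients of convergent concave functions converge almost everywhere. The potentials therefore depend continuously on the target, and on uniformly small perturbations of the source density relative to $\gamma$. So it suffices to take $\nu=\sum p_j\delta_{y_j}$ and $\nu'=\sum p_j\delta_{y_j'}$, with finitely many distinct pairs $(y_j,y_j')$, and to bound the left side by $w=(\sum p_j\|y_j-y_j'\|^2)^{1/2}$.

Let $\rho=(1+s\varphi)\gamma$, where $\varphi$ is bounded and centred and $s>0$ is small. Put $y_j(t)=(1-t)y_j+ty_j'$. Let $M_\rho(t)$ be the minimum of $\mathbb E\langle U,y_J(t)\rangle$ over couplings of $U\sim\rho$ and $J\sim(p_j)$. It is concave and Lipschitz in $t$. For all but finitely many $t$ the points $y_j(t)$ are distinct, and the optimal coupling sets $J=j$ on a cell
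$$C_j(b)=\{x:\langle x,y_j(t)\rangle+b_j\le\langle x,y_i(t)\rangle+b_i\text{ for all }i\}.$$
Let $b$ and $b'$ be the weights for $\gamma$ and $\rho$. Let $\gamma_j$ and $\rho_j$ be the conditional laws on the respective cells, with means $m_j$ and $m_j'$. For almost every $t$,
$$M_\rho'(t)-M_\gamma'(t)=\sum_jp_j\langle m_j'-m_j,\ y_j'-y_j\rangle .$$

The displacement interpolant from $\gamma_j$ to $\rho_j$ at time $u$ is supported on $C_j(b_u)$, where $b_u=(1-u)b+ub'$. Entropy relative to $\gamma$ is 1-convex along such interpolants. Hence
$$-\log\gamma(C_j(b_u))\le(1-u)\operatorname{Ent}(\gamma_j)+u\operatorname{Ent}(\rho_j)-\tfrac12u(1-u)\|m_j-m_j'\|^2 .$$
Average with weights $p_j$, and write $L=-\sum p_j\log p_j$. The left side is at least $L$, because $\sum_j\gamma(C_j(b_u))=1$. The entropy terms on the right average to $L+u\operatorname{Ent}(\rho)$. Letting $u\downarrow0$ gives
$$\sum_jp_j\|m_j-m_j'\|^2\le2\operatorname{Ent}(\rho)=s^2\gamma(\varphi^2)+o(s^2).$$
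Thus $M_\rho-M_\gamma$ changes by at most $sw\,\gamma(\varphi^2)^{1/2}+o(s)$ between $t=0$ and $t=1$.

By Kantorovich duality, $M_\rho(0)-M_\gamma(0)$ lies between $s\gamma(\varphi\psi_\nu)$ and the same expression with the potential from $\rho$ to $\nu$. It therefore equals $s\gamma(\varphi\psi_\nu)+o(s)$, and likewise at $t=1$. We obtain $|\gamma(\varphi(\psi_\nu-\psi_{\nu'}))|\le w\,\gamma(\varphi^2)^{1/2}$ for every $\varphi$. ∎

The next lemma passes from potentials to gradients, one direction at a time. Interpolation of this kind is used by Delalande and Mérigot (2023). We need a version in which the competing vector need not be a function of $G$.

**Lemma 2.** *Let $\psi$ be concave and 1-Lipschitz on $E$, and let $Y$ be a random vector in the unit ball of $E$. Suppose that for every $h\in E$ with $\|h\|\le1$,*
$$\mathbb E\,[\psi(G_E+h)-\psi(G_E)-\langle h,Y\rangle]_+\le\varepsilon .$$
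*Then $\mathbb E\langle u,Y-\nabla\psi(G_E)\rangle^2\le8\sqrt\varepsilon$ for every unit vector $u\in E$.*

*Proof.* We may assume $0<\varepsilon\le1$. Put $t=\sqrt\varepsilon$. By concavity, almost surely,
$$\partial_u\psi(G_E+tu)\le\frac{\psi(G_E+tu)-\psi(G_E)}t\le\partial_u\psi(G_E).$$
The laws of $G_E$ and $G_E+tu$ are within $t/2$ in total variation, so the expectations of the outer terms differ by at most $t$. Hence
$$\mathbb E[\partial_u\psi(G_E)-\langle u,Y\rangle]_+\le t+\varepsilon/t=2\sqrt\varepsilon .$$
Apply this to $-u$ as well, and note that the difference is at most 2 in absolute value. ∎

**Lemma 3.** *The maps $\nu\mapsto\Psi_\nu$ and $\nu\mapsto\nabla\Psi_\nu$ extend uniquely to all laws on the unit ball of $H$, continuously from $W_2$ to $L^2$. The extensions satisfy (3), and for every subspace $E_0$ of dimension $m$,*
$$\|\nabla\Psi_\nu-\nabla\Psi_{\nu'}\|_2\le4\sqrt m\,W_2(\nu,\nu')^{1/4}+W_2(\nu,\nu')+2\Big(\int\operatorname{dist}(y,E_0)^2\,d\nu(y)\Big)^{1/2}.\tag{4}$$
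*Moreover, $\nabla\Psi_\nu$ has law $\nu$ and is the Malliavin derivative of $\Psi_\nu$. In particular, the random variable $\Psi_\nu$ determines $\nu$.*

*Proof.* First let $\nu$ and $\nu'$ be supported in a finite-dimensional $E\supseteq E_0$. For $\|h\|\le1$, Cauchy–Schwarz gives $\mathbb E|g(G_E+h)|\le e^{1/2}\|g(G_E)\|_2$. Take $g=\psi_\nu-\psi_{\nu'}$. By (3) and the concavity of $\psi_{\nu'}$, Lemma 2 applies to $\psi_\nu$ and $Y=\nabla\Psi_{\nu'}$ with $\varepsilon=3W_2(\nu,\nu')$. Summing over a basis of $E_0$ gives the first term in (4). The other two terms bound the components orthogonal to $E_0$.

Laws with finite-dimensional support are $W_2$-dense, and the last term of (4) can be made small by enlarging $E_0$. So (3) and (4) give the extensions. The Malliavin derivative is a closed operator, which gives the last assertions. ∎

Approximating within the closed span of the support of $\nu$ shows that $\Psi_\nu$ depends only on the restriction of $G$ to that span. Gaussian concentration gives $\mathbb Ee^{\lambda\Psi_\nu}\le e^{\lambda^2/2}$. The construction does not require $G$ to be bounded on the support of $\nu$.

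## 4. Gaussian Approximation of the Fréchet Sample Mean and Variance

**Theorem 1.** *For every sequence $\bar a_m\to0$ there is a sequence $\omega_n\to0$ with the following property. Let $(\mathcal X,d)$ be separable with $d\le1$, let $r\ge1$, and let $\mu$ satisfy $a_m\le\bar a_m$ for all $m$. For each $n$, the sample and an isonormal process $G$ can be coupled so that*
$$\sup_z\mathbb E|\mathbb G_ne_z-G(e_z)|\le\omega_n$$
*and, for every penalty and every choice of sample mean,*
$$\mathbb E|V_n-\Psi_{\nu_n}|+\|Y_n-\nabla\Psi_{\nu_n}\|_2\le\omega_n .$$

By Section 3.2, the theorem applies to every law on every bounded separable space. In Examples 1 and 2, one sequence $\omega_n$ serves for all laws and all numbers of vertices. No population mean is assumed to exist.

The proof divides the sample into cell counts and positions within cells. The counts are nearly Gaussian. The positions may cause a large bias, but they contribute little variance and can be made independent of the counts.

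For a finite partition $\mathcal P$ into sets of positive mass, let $E\subset H$ be the space of centred functions that are constant on its cells, and let $P$ be the projection onto $E$. The residual $R_z=e_z-Pe_z$ is $f_z$ minus its cell averages. It satisfies $|R_z|\le1$ and has mean zero on every cell.

**Lemma 4.** *For every $\delta\in(0,1)$ there is $p(\delta)>0$, depending only on $\delta$ and $(\bar a_m)$, and a partition whose cells have mass at least $p(\delta)$ and for which $\sup_z\|R_z\|\le2\delta$.*

*Proof.* Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{z,z'}\big|(\mu_m-\mu)|f_z-f_{z'}|\big|\le C(\bar a_m+m^{-1/2}).$$
Choose $m$ so that this is at most $\delta^2/8$. Then there are points $x_1,\dots,x_m$ such that, for all $z,z'$,
$$\mu|f_z-f_{z'}|\le\max_i|f_z(x_i)-f_{z'}(x_i)|+\delta^2/8 .$$
Consequently the point functions have a $\delta/2$-net in $L^2(\mu)$ with at most $\lceil8/\delta^2\rceil^m$ elements.

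Partition $\mathcal X$ according to the values of the net functions, to accuracy $\delta/2$. The number $k$ of cells is bounded in terms of $m$ and $\delta$, and each $f_z$ is within $\delta$ of a $[0,1]$-valued step function. Finally, merge all cells of mass less than $\delta^2/k$ into the largest cell. This alters the step functions on a set of mass at most $\delta^2$. ∎

*Proof of Theorem 1.* Fix a partition with cells $A_j$ of masses $p_j\ge p$. It has at most $1/p$ cells. Put
$$\eta=\sup_z\|R_z\|,\qquad\alpha_n=n^{-1/2}+\sup_{m\ge\sqrt n}a_m,\qquad\varepsilon=\eta+\frac{\sqrt{\alpha_n}}p .$$
Let $w_m$ be the infimum of $\sup_z\operatorname{dist}(e_z,E_0)$ over subspaces $E_0$ of dimension at most $m$, and define
$$\varpi(t)=\inf_{m\ge1}\{w_m+\sqrt m\,t^{1/4}\}.$$
We construct a coupling for which
$$\sup_z\mathbb E|\mathbb G_ne_z-G(e_z)|\le C\varepsilon,\quad\ \mathbb E|V_n-\Psi_{\nu_n}|\le C\varpi(\varepsilon),\quad\ \|Y_n-\nabla\Psi_{\nu_n}\|_2\le C\varpi(\varpi(\varepsilon)).\tag{5}$$
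This suffices. By Lemma 4, $w_m\to0$, and the partition can be chosen so that $\varepsilon\to0$, both at rates depending only on $(\bar a_m)$. The left sides of (5) are bounded by a constant, so we may assume $\varepsilon\le1$.

*Step 1: the coupling.* Let $J=(J_1,\dots,J_n)$ and $J^\circ$ be independent vectors of independent cell labels with probabilities $(p_j)$. Independently, for each $j$, draw an infinite list $\xi_{j1},\xi_{j2},\dots$ of independent points from $\mu(\cdot\mid A_j)$. Form $X_1,\dots,X_n$ by reading, at step $i$, the next entry of list $J_i$. Form $X_1^\circ,\dots,X_n^\circ$ from $J^\circ$ in the same way, starting again at the beginning of the same lists. Each is an independent sample from $\mu$, and $X^\circ$ is independent of $J$.

Define $S\in E$ by $\langle S,h\rangle=\mathbb G_nh$ for $h\in E$. It is a function of $J$. It is a normalized sum of independent, identically distributed, centred vectors with identity covariance and norm at most $p^{-1/2}$. Zhai (2018, Theorem 1.1) shows that such a sum, in dimension $k$ with summands bounded by $\beta$, is within $5\sqrt k\,\beta(1+\log n)/\sqrt n$ of its Gaussian counterpart in $W_2$. We can thus construct $G$ so that $(J,G)$ is independent of $X^\circ$ and
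$$\|S-G_E\|_2\le\frac{5(1+\log n)}{p\sqrt n}\le C\varepsilon .\tag{6}$$
Since $\mathbb G_nR_z$ and $G(R_z)$ have variance at most $\eta^2$, the first bound in (5) follows. The coupling involves neither the penalty nor the sample mean.

*Step 2: exchanging the residuals.* We claim that
$$\mathbb E\sup_z|\mathbb G_nR_z-\mathbb G_n^\circ R_z|\le C\varepsilon .\tag{7}$$
For a sample of any size $s$, the sum $\sum_iPe_z(X_i)$ is the conditional expectation of $\sum_ie_z(X_i)$ given the labels. Jensen's inequality therefore gives
$$\mathbb E\sup_z\Big|\sum_{i\le s}R_z(X_i)\Big|\le2sa_s .\tag{8}$$
Let $D_j(l)=\mathbb E\sup_z|\sum_{i\le l}R_z(\xi_{ji})|$. This function is nondecreasing, and its increments are at most one. Let $B$ be an independent binomial variable with parameters $s$ and $p_j$. In (8), condition on the labels and average out the observations outside $A_j$. This yields $\mathbb ED_j(B)\le2sa_s$.

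Let $L_j$ be the absolute difference between the counts of label $j$ in $J$ and in $J^\circ$. As $L_j$ and $B$ are integers,
$$D_j(L_j)\le D_j(B)+(L_j-B)_+\le D_j(B)+\frac{L_j^2}{B+1}.$$
Now $\mathbb EL_j^2\le2np_j$ and $\mathbb E(B+1)^{-1}\le1/(sp_j)$. Taking $s=\lceil\sqrt{2n/\alpha_n}\,\rceil\ge\sqrt n$ gives
$$\mathbb ED_j(L_j)\le2sa_s+2n/s\le C\sqrt{n\alpha_n}.$$
The two samples differ by $L_j$ consecutive entries of list $j$, and the lists are independent of the counts. Summing over the cells and dividing by $\sqrt n$ proves (7).

*Step 3: a deterministic concave function.* For $z$ with finite penalty and $y\in E$, set
$$M(z,y)=\sqrt n\{F(z)+\pi(z)\}+\mathbb G_n^\circ R_z+\langle y,e_z\rangle,$$
$$\chi(y)=\inf_zM(z,y),\qquad\bar\chi(y)=\mathbb E\chi(y).$$
Both $\chi$ and $\bar\chi$ are concave and 1-Lipschitz, and $\chi$ is independent of $G$. We have $\sqrt nF_n(z)=\sqrt nF(z)+\mathbb G_nR_z+\langle S,e_z\rangle$. So (6) and (7) give
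$$D:=\sup_z\big|\sqrt n\{F_n(z)+\pi(z)\}-M(z,G_E)\big|,\qquad\mathbb ED\le C\varepsilon .\tag{9}$$

Fix $y$. Let $\chi^{(i)}$ be obtained from $\chi$ by replacing $X_i^\circ$ with an independent copy $X_i'$. Evaluate all the modified problems at a minimizing sequence for the original one. This gives
$$\sum_i\big(\chi^{(i)}(y)-\chi(y)\big)_+^2\le\sup_z\frac1n\sum_i\big(R_z(X_i')-R_z(X_i^\circ)\big)^2 .$$
By the Efron–Stein inequality, followed by symmetrization, contraction and (8),
$$\operatorname{Var}\chi(y)\le4\,\mathbb E\sup_z\mu_n(R_z^2)\le4\eta^2+Ca_n\le C\varepsilon^2 .$$
Because $\chi$ is independent of $G$, it follows that
$$\mathbb E|\chi(G_E+h)-\bar\chi(G_E+h)|\le C\varepsilon\qquad\text{for every }h\in E.\tag{10}$$

Let $\bar\nu$ be the law of $\nabla\bar\chi(G_E)$. By uniqueness of the potential, $\Psi_{\bar\nu}=\bar\chi(G_E)-\mathbb E\bar\chi(G_E)$. Since $|\sqrt n\hat\sigma_n-\chi(G_E)|\le D$, we conclude that
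$$\mathbb E|V_n-\Psi_{\bar\nu}|\le C\varepsilon .\tag{11}$$

*Step 4: the sample mean is the gradient.* For $h\in E$, the near-minimality of $\hat\theta_n$ gives
$$\chi(G_E+h)\le M(\hat\theta_n,G_E)+\langle h,Y_n\rangle\le\chi(G_E)+2D+n^{-1/2}+\langle h,PY_n\rangle .$$
By (9) and (10), Lemma 2 applies to $\bar\chi$ and $PY_n$, with $C\varepsilon$ in place of $\varepsilon$.

For all $y$ and $h$ we have $\bar\chi(y+h)-\bar\chi(y)\ge\inf_z\langle h,Pe_z\rangle$. Hence $\nabla\bar\chi$ takes values in the closed convex hull of the vectors $Pe_z$. Suppose that all $e_z$ lie within $w$ of a subspace $E_0$ of dimension at most $m$. Then $PY_n$ and $\nabla\bar\chi(G_E)$ both lie within $w$ of $PE_0$. Summing the bound of Lemma 2 over a basis of $PE_0$ gives
$$\|PY_n-\nabla\Psi_{\bar\nu}\|_2^2\le Cm\sqrt\varepsilon+4w^2 .$$
Also $\|Y_n-PY_n\|\le\eta\le\varepsilon$. Therefore
$$W_2(\nu_n,\bar\nu)\le\|Y_n-\nabla\Psi_{\bar\nu}\|_2\le C\varpi(\varepsilon).\tag{12}$$

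*Step 5: identification.* Combining (3), (11) and (12) gives the second bound in (5). Here it is essential that (3) does not involve the dimension of $E$. Combining (12) with (4), applied to $\nu_n$ and $\bar\nu$, gives the third. ∎

**Remark 1.** Suppose that, for each $\delta\in(0,1]$, the support of $\mu$ can be divided into at most $A\delta^{-q}$ sets of diameter at most $\delta$. Then $a_m=O(m^{-1/(q+2)})$ and $w_m=O(m^{-1/q})$. Merging small cells gives partitions with $\eta\le(r+1)\delta$ and $p\ge\delta^{q+2}/A$. So (5) gives $\omega_n=O(n^{-c})$ for some $c=c(q)>0$, however large the ambient space is.

**Remark 2.** The metric is used only to ensure measurability and to show that $a_m\to0$. The same proof applies to empirical risk minimization over any countable, uniformly bounded Glivenko–Cantelli class, with deterministic penalties.

## 5. Limit Laws

### 5.1. The law of the mean determines the joint limit

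In this subsection $\mathcal X$, $r$ and $\mu$ are fixed. By Lemma 4, the vectors $e_z$ lie in a compact subset of $H$. The laws $\nu_n$ are therefore relatively compact, and their weak convergence is equivalent to convergence in $W_2$.

**Corollary 1.** *Along any subsequence, the following are equivalent.*

*(a) $Y_n$ converges in law.*

*(b) $(V_n,\mathbb G_nh_1,\dots,\mathbb G_nh_l)$ converges in law for every finite family $h_1,\dots,h_l\in H$.*

*If $\nu$ is the limit in (a), then*
$$(V_n,Y_n,\mathbb G_nh_1,\dots,\mathbb G_nh_l)\Rightarrow(\Psi_\nu,\nabla\Psi_\nu,G(h_1),\dots,G(h_l)).\tag{13}$$
*If instead the sample is drawn from $(1+h/\sqrt n)\mu$, with $h\in H$ bounded, the same statistics $(V_n,Y_n)$ converge in law to $(\Psi_\nu,\nabla\Psi_\nu)$ evaluated at the shifted process $G+\langle h,\cdot\rangle$.*

*Proof.* Assume (a). Theorem 1 and Lemma 3 give (13) when each $h_i$ is of the form $e_z$. In any joint weak limit that includes further $h_i$, the first two coordinates are then the same measurable functions of the variables $G(e_z)$. This proves (13), and hence (b).

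Under (b), all limit points $\nu$ of $(\nu_n)$ give the same joint law of $(\Psi_\nu,G)$. Since $\Psi_\nu$ is a function of $G$, they give the same random variable $\Psi_\nu$. By Lemma 3 they coincide.

Finally, the likelihood ratio of the alternative is $\exp(\mathbb G_nh-\|h\|^2/2+o_P(1))$. Apply Le Cam's third lemma and the Cameron–Martin formula. ∎

Condition (a) holds whenever $\hat\theta_n$ converges in law in $\mathcal X$. That one limit law then determines the fluctuations of the variance, and the behaviour of both statistics under all these local alternatives.

**Corollary 2.** *Let $\hat\theta_n$ and $\hat\theta_n'$ be sample means computed from the same sample, with possibly different penalties. If $W_2(\nu_n,\nu_n')\to0$, then $Y_n-Y_n'\to0$ and $V_n-V_n'\to0$ in probability. In particular, let $\mathcal X$ be a compact metric space on which $\mu$ has full support. If $\hat\theta_n$ and $\hat\theta_n'$ have the same limit in law, then $d(\hat\theta_n,\hat\theta_n')\to0$ in probability.*

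*Proof.* The coupling in Theorem 1 is common to both estimators, so (3) and (4) give the first assertion. In the second, $z\mapsto e_z$ has a uniformly continuous inverse. ∎

The next corollary concerns normality and the plug-in variance estimator $\hat s_n^2=\mu_n(f_{\hat\theta_n}^2)-F_n(\hat\theta_n)^2$ of Dubey and Müller (2019).

**Corollary 3.** *Let $\Delta_n=\mathbb E\|Y_n-\mathbb EY_n\|^2$. Every subsequential limit law of $V_n$ is normal, possibly degenerate, if and only if $\Delta_n\to0$. In all cases,*
$$\tfrac12\Delta_n+o(1)\le\mathbb E\hat s_n^2-\operatorname{Var}V_n\le\Delta_n+o(1).$$

*Proof.* Let $v_k$ be the variance of the $k$th Wiener chaos component of $\Psi_\nu$. Then
$$\operatorname{Var}\Psi_\nu=\sum_{k\ge1}v_k,\qquad\mathbb E\|\nabla\Psi_\nu\|^2=\sum_{k\ge1}kv_k,\qquad\|\mathbb E\nabla\Psi_\nu\|^2=v_1.\tag{14}$$
Theorem 1 and the sub-Gaussian bounds give $\operatorname{Var}V_n=\operatorname{Var}\Psi_{\nu_n}+o(1)$. The uniform law of large numbers for $f_z$ and $f_z^2$ gives $\mathbb E\hat s_n^2=\mathbb E\|Y_n\|^2+o(1)$. The inequalities now follow from (14), since $k/2\le k-1\le k$ for $k\ge2$.

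For the first assertion, it suffices to show that $\Psi_\nu$ is normal exactly when $\nu$ is a point mass. If $\nu=\delta_y$, then $\Psi_\nu=G(y)$. For the converse, the Cameron–Martin formula and concavity give, for $\lambda>0$ and $h\in H$,
$$\mathbb Ee^{-\lambda\Psi_\nu}\ge\mathbb E\exp\big(-\lambda\Psi_\nu+\lambda G(h)+\lambda^2\langle h,\nabla\Psi_\nu\rangle-\tfrac12\lambda^2\|h\|^2\big).$$
This holds first in finite dimensions. It extends by uniform integrability on the left and Fatou's lemma on the right.

Suppose that $\Psi_\nu$ is normal, so that the left side is $\exp(\lambda^2\operatorname{Var}\Psi_\nu/2)$. Take $h$ in the support of $\nu$. Restrict the right side to an event of positive probability on which $\nabla\Psi_\nu$ is close to $h$, and $\Psi_\nu$ and $G(h)$ are bounded. Letting $\lambda\to\infty$ gives $\operatorname{Var}\Psi_\nu\ge\|h\|^2$. Hence $\operatorname{Var}\Psi_\nu\ge\mathbb E\|\nabla\Psi_\nu\|^2$. By (14), $v_k=0$ for $k\ge2$, so $\nabla\Psi_\nu$ is constant. ∎

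### 5.2. Which limits occur

Without penalties, Shapiro's limit is, up to centring, a positively homogeneous function of $G$. No such restriction holds in general, even in compact spaces.

**Theorem 2.** *Let $r\ge1$, and let $\nu$ be a compactly supported law on $\mathbb R^m$. There are a compact metric space, a law $\mu$, orthonormal functions $\tau_1,\dots,\tau_m\in H$ and a constant $\kappa>0$ such that, with no penalty and for every choice of sample mean,*
$$Y_n\Rightarrow\kappa\sum_{i=1}^mU_i\tau_i,\qquad U\sim\nu .$$
*Moreover, $\sqrt n(\sigma-\mathbb E\hat\sigma_n)=\kappa\log n+O(1)$.*

*Proof.* Rescale $\nu$ to lie in the unit ball of $\ell_1^m$, and write $\psi=\psi_\nu$. Tangent planes at a countable dense set of points give
$$\psi(y)-\psi(0)=\inf_{j\ge1}\{\langle s_j,y\rangle+c_j\},\qquad\|s_j\|_1\le1,\quad c_j\ge0 .$$
We make overfitting produce the constants $c_j$.

*The space.* A data point is $x=(\iota,\tau,u)$, uniform on $\{1,2,3\}\times\{-1,1\}^m\times[0,1)$. A candidate is $z=(j,k,A)$, where $j,k\ge1$ and $A$ is a union of $k$ dyadic intervals of length $2^{-k}$. Put
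$$g_z(x)=\langle s_j,\tau\rangle+\beta_{jk}\big(2|A|-1_A(u)\big),\qquad\beta_{jk}=\frac{(\log k-c_j)_+}{\sqrt k}.$$
Since $|g_z|\le2$, we can choose $c$ and $\kappa>0$ so that $d(z,x):=(c+\kappa g_z(x))^{1/r}$ lies in $[1/2,3/5]$.

For candidates, let $d(z,z')=\sup_x|d(z,x)-d(z',x)|$. For data points, let $d(x,x')=1$ if $\iota\ne\iota'$. Otherwise let it be the larger of $\sup_z|d(z,x)-d(z,x')|$ and $\frac1{10}1\{\tau\ne\tau'\}$. Within each of the two parts, $d$ is a pseudo-metric that is at most one and dominates the differences of cross distances. Cross distances are at least $1/2$. Hence the triangle inequality holds on the union.

Since $\sup_j\beta_{jk}\to0$, the functions $g_z$ are uniformly approximable by functions of $\tau$ and a fixed number of binary digits of $u$. Both parts are therefore totally bounded. Identifying points at distance zero and completing gives a compact metric space, without changing $\hat\sigma_n$ or $\sigma$. The value of $F_n$ at a data point is at least $2/3-o_P(1)$, uniformly in that point. So, with probability tending to one, $\hat\sigma_n=c+\kappa\inf_z\mu_ng_z$. Similarly $\sigma=c$.

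*The minimum.* Let $Z_n=(\mathbb G_n\tau_i)_{i\le m}$ and $q_{nk}=\max_A\{\mu_n(u\in A)-2|A|\}$, with the maximum taken at level $k$. Then
$$\sqrt n\inf_z\mu_ng_z=\inf_j\{\langle s_j,Z_n\rangle-B_{nj}\},\qquad B_{nj}=\sup_k\sqrt n\,\beta_{jk}q_{nk}.$$
Let $k_n=\lceil3\log_2n\rceil$. With probability tending to one, no two observations share a dyadic interval of level $k_n$. By the Chernoff bound, also with probability tending to one, every dyadic interval $I$ of lower level contains at most $2n|I|+\log^2n$ observations. We work on these events.

Levels $k<k_n$ contribute at most $k_n\log^2n/\sqrt n=o(1)$ to $B_{nj}$. For $k\ge k_n$ we have $q_{nk}=\min(k/n,1)-2k2^{-k}$. Write $b=\log n-c_j$. The level $k=n$ contributes at least $b-o(1)$, uniformly in $j$. Levels $k_n\le k\le n$ contribute at most $b_+$. A level $k=ne^t$ with $t>0$ contributes at most $(b+t)_+e^{-t/2}\le\max(b,2)$. Thus, uniformly in $j$,
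$$\log n-c_j-o(1)\le B_{nj}\le\max(\log n-c_j,\ 2).$$
Since $Z_n$ is tight, it follows that
$$\sqrt n(\hat\sigma_n-c)+\kappa\log n+\kappa\psi(0)=\kappa\psi(Z_n)+o_P(1).$$

The left side differs from $V_n$ by a constant. That constant tends to zero, because $V_n$ is centred and uniformly integrable by (1), and the limit of the right side is centred. This proves the statement about the bias, and shows that $V_n=\kappa\psi(Z_n)+o_P(1)$. By Corollary 1, $Y_n$ converges in law to the derivative of $\kappa\psi(G(\tau_1),\dots,G(\tau_m))$, as required. ∎

## 6. Restricted Fréchet Means

The restricted sample mean $\hat\theta_n^*$ minimizes $F_n$ over the observations, with ties broken by the smallest index (Sverdrup-Thygeson, 1981; Ginestet, 2012). Write $\hat\sigma_n^*=F_n(\hat\theta_n^*)$, and let $\sigma^*$ be the infimum of $F$ over the support of $\mu$.

The candidates are now random. When the restricted population mean set is null, however, only a vanishing fraction of the observations can compete. Conditioning on those observations turns the restriction into a penalty.

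**Theorem 3.** *Let $(\mathcal X,d)$ be bounded and separable, and suppose that $\mu\{F=\sigma^*\}=0$. There are $t_n\to0$ such that the sets $B_n=\{F\le\sigma^*+t_n\}$ satisfy $\mu(B_n)\to0$ and the following holds. Let $\mathcal A_n$ be generated by the indices and values of the observations in $B_n$. Let $\nu_n^*$ and $\Lambda_n$ be the conditional laws, given $\mathcal A_n$, of*
$$e_{\hat\theta_n^*}\qquad\text{and}\qquad\sqrt n\big(\hat\sigma_n^*-\mathbb E[\hat\sigma_n^*\mid\mathcal A_n]\big),$$
*respectively. Then, writing $\mathcal L(\nu)$ for the law of $\Psi_\nu$,*
$$\mathbb E\,W_1\big(\Lambda_n,\mathcal L(\nu_n^*)\big)\to0 .$$

*Proof.* Every set $\{F\le\sigma^*+t\}$ with $t>0$ has positive mass. Choose $t_n\to0$ so slowly that
$$t_n\ge3(a_n+n^{-1/4}),\qquad\mu\{F\le\sigma^*+t_n/3\}\ge n^{-1/2}.$$
The hypothesis gives $\mu(B_n)\to0$. Outside an event of probability at most $2e^{-\sqrt n}$, we have $\sup|F_n-F|\le t_n/3$, and some observation has $F\le\sigma^*+t_n/3$. Every restricted minimizer then belongs to $B_n$.

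We may therefore minimize only over the observations in $B_n$, using one fixed candidate if there are none. By (3), this changes the expectation in the theorem by $o(1)$.

Given $\mathcal A_n$, the other $n'$ observations are independent with law $\mu'=\mu(\cdot\mid B_n^c)$, and $n'/n\to1$ in probability. The modified minimum is $n'/n$ times their penalized sample variance. The penalty is $(n')^{-1}\sum_{X_i\in B_n}f_z(X_i)$ at the candidates, and is infinite elsewhere. For large $n$ we have $\mu'\le2\mu$, so (2) provides one sequence $\bar a_m\to0$ for all these laws. Theorem 1 thus applies conditionally, with an error that tends to zero in probability and is bounded.

It remains to change Hilbert spaces. The map $h\mapsto h1_{B_n^c}/\sqrt{\mu(B_n^c)}$ embeds the centred part of $L^2(\mu')$ isometrically in $H$. It sends $f_z-\mu'f_z$ to within $C\sqrt{\mu(B_n)}$ of $e_z$, uniformly in $z$. Linear isometries preserve the law of the potential, so (3) completes the proof. ∎

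## 7. Conclusion

Boundedness and separability, the hypotheses of Ginestet's strong law, also suffice for a distributional theory. The sample mean and the centred sample variance are asymptotically the gradient and the value of one concave function of Gaussian white noise. Optimal transport identifies that function from the law of the sample mean.

The theory has three limitations. It does not assert that $\nu_n$ converges, nor does it give $\nu_n$ in closed form from $\mu$. When the limiting potential is zero, it shows only that the fluctuations are smaller than $n^{-1/2}$. Finally, uniformity over a family of spaces is proved only under a common rate in the law of large numbers. For arbitrary metrics on graphs with $N$ vertices, that law holds once $n/N^2\to\infty$, but not at a common rate. We do not know whether the law of the sample mean determines that of the sample variance throughout this range.
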